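# A Dichotomy for Closed Affine-Invariant Classes of Monotone Equilibrium Problems: Bilinear Games or Convergence Faster than Halpern's Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern's iteration solves monotone equilibrium problems in Hilbert space with residual $O(1/n)$ after $n$ evaluations of a fixed resolvent. We determine when this rate can be improved. Consider a class of such problems that is closed under affine substitutions, positive scalings, linear perturbations and limits. If the class contains all bilinear games, its optimal deterministic rate has order $1/n$. If it omits even one, the rate $O(n^{-1-c})$ is attained for some $c>0$, independently of the dimension. The second case is characterized by a forbidden finite pattern. For smooth monotone operators the pattern is absent whenever the Jacobians are uniformly sectorial on subspaces of bounded codimension. As an application, we accelerate a strongly convergent method for a system of equilibrium problems without the pattern and a constrained convex minimization problem. The exponent $c$ is obtained by compactness and is not computed.

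## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a monotone bifunction $F:C\times C\to\mathbb R$ asks for $x\in C$ with

$$F(x,y)\ge 0,\qquad \forall y\in C. \tag{1}$$

We write $EP(F)$ for its solution set. The choice $F(x,y)=f(y)-f(x)$ gives the constrained convex minimization problem

$$\text{minimize }\{f(x):x\in C\}. \tag{2}$$

Another special case is the *bilinear game*

$$C=\mathbb R^d,\qquad F(x,y)=\langle Sx+b,\,y-x\rangle,\qquad S^{\mathsf T}=-S. \tag{3}$$

In 2005, Combettes and Hirstoaga [1] developed resolvent methods for systems of problems (1). In 2006, Marino and Xu [2] introduced the general iterative method, a strongly convergent extension of Halpern's iteration [3]. Duan [4] combined it with gradient projection to find a common solution of finitely many problems (1) and a problem (2). That theorem gives no rate, and the errors in its numerical example decay like $1/n$.

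The order $1/n$ is now well understood. Sabach and Shtern [5], Lieder [6] and Kim [7] proved $O(1/n)$ residual bounds. Park and Ryu [8] showed that no deterministic method does better on all monotone problems; see also Nemirovsky [9]. Very recently, Jang and Ryu [10] showed that derivative information does not help for general nonexpansive mappings.

Faster methods exist under special assumptions. The accelerated methods of Nesterov [11] and Güler [12] require an objective function. The method of Lee, Ryu and Yun [13] uses a decomposition of the operator into a gradient and a remainder. Spectral information accelerates linear problems [14], and Azizian et al. [15] used it to obtain local results for nonlinear games. This leads to a general question: *which structural assumptions on an equilibrium problem permit a global rate better than $1/n$?*

In this paper we answer the question for all assumptions that are stable under affine operations and limits. Such an assumption permits acceleration if and only if it excludes some game (3), and the gain is then a power of $n$ (Theorem 11). The accelerated method uses no potential, decomposition or derivative. It needs only the absence of one finite pattern, which we call a ladder (Theorem 10). We then apply the method to the problem of [4] (Theorem 13) and express the ladder condition in terms of Jacobians (Theorem 14).

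The plan of the proof is borrowed from the theory of superreflexive spaces of James [16] and Pisier [17]. There, excluding a finite pattern gives a small gain at one scale, and multiplicativity turns this gain into a power. To obtain multiplicativity we use inexact resolvents with a relative error criterion, in the spirit of Solodov and Svaiter [18]. We also use the non-uniqueness of optimal methods discovered by Yoon, Kim, Suh and Ryu [19]. Compositions of optimal methods are studied by Yoon and Grimmer [20]. The main new step, Proposition 9, shows that a suitably perturbed Halpern iteration beats its usual bound unless its iterates contain a ladder.

## 2. Preliminaries

We identify a set-valued operator on $H$ with its graph, and we refer to [21] for standard facts. For $z=(x,a)\in H\times H$ put

$$p(z)=\langle a,x\rangle .$$

Thus $A$ is monotone when $p(z-z')\ge0$ for all $z,z'\in A$. Since $p$ is a quadratic form, every real $\theta$ satisfies

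$$p((1-\theta)z+\theta z')=(1-\theta)p(z)+\theta p(z')-\theta(1-\theta)p(z-z'). \tag{4}$$

All bifunctions are assumed to satisfy the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [1]). *For $r>0$ and $u\in H$ there is a unique $x=T_r^Fu\in C$ such that $rF(x,y)+\langle y-x,x-u\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

Define

$$A_F=\{(x,a)\in C\times H:\ F(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in C\}.$$

This operator is monotone by (A2), and its zero set is $EP(F)$. Lemma 1 says that $T_r^F=(I+rA_F)^{-1}$, so $A_F$ is maximal monotone.

**Lemma 2** (see [2]). *Let $W:H\to H$ be nonexpansive with fixed point set $\Omega\neq\emptyset$. Let $D$ be bounded and self-adjoint with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, let $V:H\to H$ be $l$-Lipschitzian, and let $0<\gamma l<\bar\gamma$. Then the sequence*

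$$y_{n+1}=\frac{\gamma}{n+2}Vy_n+\Big(I-\frac{D}{n+2}\Big)Wy_n \tag{5}$$

*converges strongly to the unique $x^*\in\Omega$ such that*

$$\langle(\gamma V-D)x^*,\,y-x^*\rangle\le0,\qquad\forall y\in\Omega. \tag{6}$$

**Definition 3.** Let $k\ge2$ and $0<\eta<1$. A *$(k,\eta)$-ladder* in $A$ consists of points $(x_0,a_0),\dots,(x_k,a_k)\in A$ for which there is $s>0$ with

$$\big|\langle a_i-a_0,\,x_j-x_0\rangle-s\operatorname{sgn}(i-j)\big|\le\eta s,\qquad 1\le i,j\le k. \tag{7}$$

We call $A$ *ladder-free* if it has no $(k,\eta)$-ladder for some pair $(k,\eta)$.

The matrix $\Sigma_k=(\operatorname{sgn}(i-j))_{i,j\le k}$ is the payoff of the game in which the player naming the larger number wins. Ladders are unaffected by translating the graph or multiplying $A$ by a positive number.

**Lemma 4.** *(i) $\Sigma_k$ is invertible for even $k$.*

*(ii) Let $\omega$ be a skew bilinear form, and let $u_1,v_1,\dots,u_k,v_k$ be a symplectic system, that is, $\omega(u_i,v_j)=\delta_{ij}$ and $\omega(u_i,u_j)=\omega(v_i,v_j)=0$. For any skew matrix $(c_{ij})$, the vectors $y_i=u_i+\sum_{l>i}c_{li}v_l$ satisfy $\omega(y_i,y_j)=c_{ij}$.*

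*Proof.* If $\Sigma_ky=0$, subtracting consecutive rows gives $y_{i+1}=-y_i$. The first row then gives $y_2=0$, because $k$ is even. Part (ii) follows by expansion. $\square$

**Lemma 5.** *(i) If a monotone operator $A$ has no $(k,\eta)$-ladder and $\mu>0$, then neither $A+\mu I$ nor $I-(I+A)^{-1}$ has a $(k,\eta/2)$-ladder.*

*(ii) A $3$-cyclically monotone operator has no $(2,1/4)$-ladder. In particular, subdifferentials of convex functions are ladder-free.*

*Proof.* (i) The two graphs consist of the points $(x,a+\mu x)$ and $(x+a,a)$, respectively, where $(x,a)\in A$. In both cases the matrix in (7) is the corresponding matrix for $A$ plus a Gram matrix. Both summands have nonnegative diagonals. For a $(k,\eta/2)$-ladder, the diagonal entries of the Gram matrix are therefore at most $\eta s/2$, and hence so are the absolute values of all its entries. This gives a $(k,\eta)$-ladder in $A$.

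(ii) Translate $(x_0,a_0)$ to the origin. The cycle $x_0,x_2,x_1$ gives $\langle a_2,x_1-x_2\rangle-\langle a_1,x_1\rangle\le0$. By (7), this quantity would be at least $s/4$. $\square$

**Definition 6.** Let $\lambda>0$ and $\varepsilon\ge0$. A *$(\lambda,\varepsilon)$-solver* for $A$ is a procedure which, given a center $(u,v)\in H\times H$, returns $(x,a)\in A$ with

$$\langle a-v,x-u\rangle+\lambda\|a-v\|^2+\frac{\varepsilon}{\lambda}\|x-u\|^2\le0. \tag{8}$$

A $(\lambda,\varepsilon)$-solver for $A$ is the same thing as a $(1,\varepsilon)$-solver for $\lambda A$. The next lemma is one step of Halpern's iteration, started from a mixture of two points.

**Lemma 7.** *Let $A$ be monotone, $z',z''\in A$, $\theta\in[0,1]$ and $\sigma>0$. Put $\bar z=(\bar x,\bar a)=(1-\theta)z'+\theta z''$, and suppose that*

$$(1-\theta)p(z')+\theta p(z'')+\sigma\theta(1-\theta)p(z'-z'')+\sigma\|\bar a\|^2\le0. \tag{9}$$

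*Then a $(1,\varepsilon)$-solver with center $\frac{\sigma}{\sigma+1}(\bar x-2\bar a,\bar a)$ returns $z=(x,a)$ with $p(z)+(\sigma+1)\|a\|^2\le0$.*

*Proof.* Let $\beta=\theta(1-\theta)p(z'-z'')$ and $\zeta=(\xi,\alpha)=(\sigma+1)z-\sigma\bar z$. By (4) and monotonicity, $p(z-\bar z)\ge-\beta$. By (4) and (9), $p(\bar z)+(\sigma+1)\beta\le-\sigma\|\bar a\|^2$. Hence

$$p(\zeta)=(\sigma+1)p(z)-\sigma p(\bar z)+\sigma(\sigma+1)p(z-\bar z)\ge(\sigma+1)p(z)+\sigma^2\|\bar a\|^2 .$$

On the other hand, (8) gives $\langle\alpha,\xi+2\sigma\bar a\rangle+\|\alpha\|^2\le0$, that is,

$$p(\zeta)+(\sigma+1)^2\|a\|^2\le\sigma^2\|\bar a\|^2 .$$

Combining the two inequalities proves the lemma. $\square$

The conclusion is (9) with $z'=z$, $\theta=0$ and $\sigma+1$ in place of $\sigma$. So each further call increases $\sigma$ by one.

**Lemma 8.** *Let $N\ge2$, and define the $N\times N$ matrix $L^0$ by $(L^0z)_i=iz_i-(i-1)z_{i-1}$. There is a lower triangular matrix $L^1$ such that, for all small $\kappa>0$, the matrix $L=L^0+\kappa L^1$ has positive diagonal and*

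$$\sum_{i=1}^Np((Lz)_i)=Np(z_N)+\sum_{i<j}w_{ij}\,p(z_i-z_j),\qquad \sum_{i=1}^N(Lz)_i=Nz_N, \tag{10}$$

*with all $w_{ij}>0$. For $\kappa=0$, (10) holds with $w_{j-1,j}=j(j-1)$ and all other weights zero.*

*Proof.* With $E_{ij}$ denoting the matrix units, put

$$L^1=\sum_{j\ge i+2}(N+1-j)\Big(-E_{ji}+\sum_{m=i+1}^{j}E_{m,m-1}-\sum_{m=i+1}^{j-1}E_{mm}\Big).$$

Its row and column sums vanish. Thus $L\mathbf 1=\mathbf 1$ and $L^{\mathsf T}\mathbf 1=Ne_N$. The symmetric matrix $L^{\mathsf T}L-Ne_Ne_N^{\mathsf T}$ therefore has zero row sums, which gives (10) with $w_{ij}=-(L^{\mathsf T}L)_{ij}$.

We have $w_{j-1,j}=j(j-1)+O(\kappa)$. For $j\ge i+2$ we have $L^1_{ji}=-(N+1-j)$, and so $w_{ij}=\kappa j+O(\kappa^2)$. $\square$

## 3. Main Result

Fix $N\ge7$, a number $\kappa>0$ as in Lemma 8, and $0<\varepsilon\le1/100$. Put $\delta=10\varepsilon(N+1)$. Given a $(1,\varepsilon)$-solver for a monotone operator $A$, we construct a stronger solver. By translating the graph, we may assume that the requested center is $(0,0)$.

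For $i=1,\dots,N$ we generate $z_i=(x_i,a_i)\in A$, using the notation

$$
\begin{aligned}
&(\xi_i,\alpha_i)=\sum_{j\le i}L_{ij}z_j,\qquad Y_i=\sum_{j\le i}\alpha_j,\qquad Y_0=0,\\
&h_i=\xi_i+2Y_{i-1}+\varepsilon\sqrt N\,\frac{N-i+1}{N^2}\sum_{j<i}Y_j .
\end{aligned} \tag{11}
$$

The pair $(h_i,\alpha_i)$ equals $L_{ii}(z_i-w)$ for a point $w$ determined by $z_1,\dots,z_{i-1}$. We obtain $z_i$ by calling the solver with center $w$. Since (8) is homogeneous,

$$\langle\alpha_i,h_i\rangle+\|\alpha_i\|^2+\varepsilon\|h_i\|^2\le0. \tag{12}$$

After step $i$ we make the following **test**: does (9) hold with $z'=z_i$, $z''=z_j$ and $\sigma=i+\delta$, for some $j\le i$ and $\theta\in[0,1]$? The test involves only scalar quadratics in $\theta$.

If the test succeeds, we abandon (11) and apply Lemma 7 exactly $N+1-i$ times. After $N+1$ calls in total, we then hold $z=(x,a)\in A$ with

$$p(z)+(N+1)(1+10\varepsilon)\|a\|^2\le0. \tag{13}$$

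**Proposition 9.** *For every $(k,\eta)$ there are $N$ and rational $\kappa,\varepsilon$ as above with the following property. For every monotone operator without a $(k,\eta)$-ladder, on any Hilbert space, and for every $(1,\varepsilon)$-solver, the test succeeds at some step $i\le N$.*

*Proof.* Suppose not. Then for each admissible $(N,\kappa,\varepsilon)$ with $\kappa,\varepsilon$ rational there is a run in which all tests fail and whose points contain no $(k,\eta)$-ladder. We reach a contradiction in four steps.

*Step 1. Estimates for a failing run.* Let $-\tau_i\le0$ be the left side of (12), and put

$$\Gamma=\frac1{N^2}\sum_{1\le j<i\le N}\langle Y_i-Y_j,Y_j\rangle=\sum_{i=1}^N\frac{N-i+1}{N^2}\Big\langle\alpha_i,\sum_{j<i}Y_j\Big\rangle .$$

Sum (12), using (10) and the identity $2\langle\alpha_i,Y_{i-1}\rangle+\|\alpha_i\|^2=\|Y_i\|^2-\|Y_{i-1}\|^2$. This gives

$$Np(z_N)+\|Y_N\|^2+\sum_{i<j}w_{ij}p(z_i-z_j)+\sum_i\tau_i+\varepsilon\sum_i\|h_i\|^2+\varepsilon\sqrt N\,\Gamma=0 .$$

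Here $Y_N=Na_N$. The test fails for $i=N$ and $\theta=0$, so $Np(z_N)+\|Y_N\|^2>-\delta\|Y_N\|^2/N$. Therefore

$$\sum_{i<j}w_{ij}p(z_i-z_j)+\sum_i\tau_i+\varepsilon\sum_i\|h_i\|^2+\varepsilon\sqrt N\,\Gamma<20\varepsilon\|Y_N\|^2. \tag{14}$$

The first three sums are nonnegative, so the $Y_i$ cannot all vanish. All our conditions are homogeneous, and we rescale the points so that $\max_i\|Y_i\|=1$. Then $|\Gamma|\le1$, and (14) yields

$$\sum_i\|h_i\|^2\le20+\sqrt N,\qquad \Gamma\le\frac{20}{\sqrt N}, \tag{15}$$

$$\sum_{i<j}w_{ij}p(z_i-z_j)+\sum_i\tau_i\le\varepsilon(20+\sqrt N). \tag{16}$$

*Step 2. The limit for fixed $N$.* Let $\kappa\to0$ with $\varepsilon\le\kappa\min w_{ij}$. By (11) and (15), the vectors $x_i,a_i$ remain bounded. Along a subsequence their joint Gram matrix converges. We realize the limit by vectors in $\mathbb R^{2N}$ and keep the same notation.

The limit configuration satisfies (11) with $\kappa=\varepsilon=0$, the bounds (15), and $\max_i\|Y_i\|=1$. By (16), all $p(z_i-z_j)$ and all $\tau_i$ vanish. In particular,

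$$a_i=\frac{Y_i}{i},\qquad \Big\|x_i+\frac2i\sum_{j<i}Y_j\Big\|=\Big\|\frac1i\sum_{j\le i}h_j\Big\|\le\Big(\frac{20+\sqrt N}{i}\Big)^{1/2}. \tag{17}$$

Now (12) is an equality. Summing it up to $i$ and using Lemma 8 with $\kappa=0$, we get

$$p(z_i)=-\|Y_i\|^2/i. \tag{18}$$

For $j<i$, the failure of the tests gives in the limit

$$(1-\theta)p(z_i)+\theta p(z_j)+i\|(1-\theta)a_i+\theta a_j\|^2\ge0,\qquad 0\le\theta\le1 .$$

By (18), equality holds at $\theta=0$. So the derivative there is nonnegative, which by (17) and (18) means

$$2\langle Y_i,Y_j\rangle\ge\|Y_j\|^2+\frac ji\|Y_i\|^2,\quad\text{that is,}\quad \|Y_i-Y_j\|^2\le\Big(1-\frac ji\Big)\|Y_i\|^2. \tag{19}$$

Taking $i=N$ shows that $\|Y_N\|\ge1/2$.

*Step 3. The limit $N\to\infty$.* For the configuration of Step 2, define

$$G_N(t,s)=\langle Y_{\lceil tN\rceil},Y_{\lceil sN\rceil}\rangle,\qquad t,s\in(0,1].$$

These functions are bounded by one. By (19),

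$$\|Y_{\lceil tN\rceil}-Y_{\lceil sN\rceil}\|^2\le\frac{|t-s|+1/N}{\max(t,s)} .$$

The Arzelà–Ascoli argument gives a subsequence converging pointwise to a continuous symmetric function $G$ on $(0,1]^2$. Put $g(t)=G(t,t)$, so that $g(1)\ge1/4$.

For $i=\lceil tN\rceil$ the error in (17) tends to zero. Hence (17), (18) and dominated convergence give

$$2\int_0^tG(t,s)\,ds=t\,g(t). \tag{20}$$

By (19), the continuous function $\Delta(t,s)=2G(t,s)-g(s)-(s/t)g(t)$ is nonnegative for $s\le t$. By (20),

$$\int_0^t\Delta(t,s)\,ds=\frac{t\,g(t)}2-\int_0^tg(s)\,ds=\int_0^t\big(G(t,s)-g(s)\big)\,ds. \tag{21}$$

The integral of the last expression over $t\in(0,1)$ is the limit of $\Gamma$, which is nonpositive by (15). Thus $\Delta\equiv0$.

Now (21) reads $tg(t)=2\int_0^tg$, whence $g(t)=g(1)t$. Substituting this into $\Delta=0$, we obtain

$$G(t,s)=g(1)\min(t,s).$$

*Step 4. A ladder appears.* By (17), along the subsequence,

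$$N\langle a_{\lceil tN\rceil},x_{\lceil sN\rceil}\rangle\longrightarrow\Pi(t,s):=-\frac2{ts}\int_0^sG(t,u)\,du .$$

Evaluating the integral gives

$$\Pi(t,s)=g(1)\Big[-1+\operatorname{sgn}(t-s)\Big(1-\frac{\min(t,s)}{\max(t,s)}\Big)\Big].$$

Take $t_i=(\eta/4)^{k-i}$ for $0\le i\le k$. For $1\le i,j\le k$,

$$\big|\Pi(t_i,t_j)-\Pi(t_i,t_0)-\Pi(t_0,t_j)+\Pi(t_0,t_0)-g(1)\operatorname{sgn}(i-j)\big|\le\tfrac34\eta\, g(1).$$

So for some large $N$, the points $z_{\lceil t_iN\rceil}$ of the configuration of Step 2 satisfy (7) with strict inequalities and $s=g(1)/N$. These finitely many strict inequalities also hold for the failing runs whose Gram matrices are close enough to that configuration. Such a run contains a $(k,\eta)$-ladder, a contradiction. $\square$

We now feed the improved solver back into the same scheme.

**Theorem 10.** *For every $(k,\eta)$ there are $c>0$, $K<\infty$ and a deterministic algorithm with the following property. Let $A_1$ be maximal monotone on $H$, let $B:H\to H$ be $\ell$-Lipschitzian ($B=0$ is allowed), and let $r>0$ satisfy $r\ell\le1/2$. Suppose that $A=A_1+B$ is monotone, has a zero, and has no $(k,\eta)$-ladder.*

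*Given $x_0\in H$ and $n\ge1$, the algorithm uses at most $n$ evaluations of $(I+rA_1)^{-1}$ and $2n$ evaluations of $B$, and returns $(x,a)\in A$ with*

$$\|a\|\le\frac{KR}{r\,n^{1+c}},\qquad\|x-x_0\|\le KR,\qquad\text{where }R=\operatorname{dist}(x_0,A^{-1}0). \tag{22}$$

*Proof.* Replacing $A$ by $rA$, we assume $r=1$. Take $N,\kappa,\varepsilon$ from Proposition 9 for the pair $(k,\eta/2)$, and put

$$\Lambda=(N+1)(1+10\varepsilon)(1-\varepsilon)(1-8\varepsilon).$$

Since $\varepsilon\le1/100$, we have $\Lambda\ge(N+1)(1+\varepsilon-90\varepsilon^2)>N+1\ge8$.

*Step 1. An initial solver.* Given $(u,v)$, take Tseng's step [22]:

$$x=(I+A_1)^{-1}(u+v-Bu),\qquad a=u+v-x+Bx-Bu\in Ax .$$

Then $\langle a-v,x-u\rangle\le-\frac12\|x-u\|^2$ and $\|a-v\|\le\frac32\|x-u\|$. Since $-\frac12+\frac14+18\varepsilon\le0$, this is a $(1/9,2\varepsilon)$-solver.

*Step 2. From $N+1$ calls of a $(\lambda,2\varepsilon)$-solver we obtain a $(\Lambda\lambda,2\varepsilon)$-solver.* By scaling we assume $\lambda=1$. Put $\mu=4\varepsilon/\Lambda\le\varepsilon/2$. The linear bijection $(x,a)\mapsto(x,(1-\varepsilon)(a+\mu x))$ maps $A$ onto $A'=(1-\varepsilon)(A+\mu I)$. We use it to transfer centers and outputs. Below, $(x,a)$ denotes an output minus its center, and $b=a+\mu x$.

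Suppose that $\langle a,x\rangle+\|a\|^2+2\varepsilon\|x\|^2\le0$. Since $(1-\varepsilon)\|b\|^2\le\|a\|^2+(\mu^2/\varepsilon)\|x\|^2$, we get

$$\langle b,x\rangle+(1-\varepsilon)\|b\|^2\le-\tfrac54\varepsilon\|x\|^2 .$$

Multiplying by $1-\varepsilon$ shows that we have a $(1,\varepsilon)$-solver for $A'$.

By Lemma 5, $A'$ has no $(k,\eta/2)$-ladder. By Proposition 9 and (13), for any center, $N+1$ calls produce an output with

$$\langle b,x\rangle+\frac{\Lambda}{1-8\varepsilon}\|b\|^2\le0 .$$

Moreover,

$$\Lambda\|a\|^2\le\frac{\Lambda}{1-8\varepsilon}\|b\|^2+\frac{\Lambda\mu^2}{8\varepsilon}\|x\|^2,\qquad \frac{\Lambda\mu^2}{8\varepsilon}=\frac{2\varepsilon}{\Lambda}=\frac\mu2 .$$

Since $\langle a,x\rangle=\langle b,x\rangle-\mu\|x\|^2$, it follows that $\langle a,x\rangle+\Lambda\|a\|^2+(2\varepsilon/\Lambda)\|x\|^2\le0$, as required.

*Step 3. The rate.* Define $c>0$ by $\Lambda=(N+1)^{1+c}$, and let $m$ be the largest integer with $(N+1)^m\le n$. Applying Step 2 $m$ times gives a $(\lambda,2\varepsilon)$-solver with

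$$\lambda=\Lambda^m/9\ge n^{1+c}/(9\Lambda).$$

It costs at most $n$ calls of the initial solver. Run it with center $(x_0,0)$. Every zero $x^*$ of $A$ satisfies $\langle a,x-x^*\rangle\ge0$, so

$$\lambda\|a\|^2+\frac{2\varepsilon}{\lambda}\|x-x_0\|^2\le R\|a\| .$$

Hence $\|a\|\le R/\lambda$ and $\|x-x_0\|^2\le R^2/(8\varepsilon)$. $\square$

We next show that ladders are a real obstruction. A class $\mathcal F$ of bifunctions, possibly on different sets and spaces, is called *closed and affine-invariant* if it has the following two properties.

- (S1) Let $F\in\mathcal F$ be defined on $C$, let $C'\subset\mathbb R^d$ be nonempty, closed and convex, and let $\varphi$ be affine with $\varphi(C')\subset C$. Then $tF(\varphi x,\varphi y)+\langle v,y-x\rangle$, defined on $C'$, belongs to $\mathcal F$ for all $t>0$ and $v\in\mathbb R^d$.
- (S2) If $F_m\in\mathcal F$ is defined on the closed ball of radius $m$ about $0\in\mathbb R^d$, and $F_m\to F$ uniformly on bounded sets, then $F\in\mathcal F$.

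Examples are the convex minimization problems and the $q$-cyclically monotone bifunctions for a fixed $q\ge2$. The class need not be closed under sums.

Let $\rho_n(\mathcal F)$ be the infimum, over deterministic algorithms making $n$ evaluations of $T_1^F$, of the worst-case residual $\|x-T_1^Fx\|$ of the output. The worst case is taken over $F\in\mathcal F$ and over starting points within distance one of $EP(F)$. An algorithm knows the class and the space, but learns about $F$ only through its evaluations.

**Theorem 11.** *Let $\mathcal F$ be a closed affine-invariant class of bifunctions satisfying (A1)–(A4). The following are equivalent:*

1. *some bilinear game (3) does not belong to $\mathcal F$;*
2. *there is $(k,\eta)$ such that no $A_F$ with $F\in\mathcal F$ has a $(k,\eta)$-ladder;*
3. *$\rho_n(\mathcal F)=O(n^{-1-c})$ for some $c>0$;*
4. *$\rho_n(\mathcal F)<1/(n+2)$ for at least one $n\ge1$.*

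*If these conditions fail, then $1/(n+2)\le\rho_n(\mathcal F)\le1/n$ for all $n\ge1$.*

*Proof.* If $(x,a)\in A_F$, then $x=T_1^F(x+a)$, so $\|x-T_1^Fx\|\le\|a\|$. Thus condition 2 implies condition 3 by Theorem 10 with $B=0$. Clearly condition 3 implies condition 4.

The formulas $x=T_1^F(u+v)$ and $a=u+v-x$ define a $(1,0)$-solver. One call with center $(x_0,0)$, followed by $n-1$ applications of Lemma 7, gives $\langle a,x-x_0\rangle+n\|a\|^2\le0$. This recovers the known bound $\rho_n\le1/n$ of [6, 7]. Two implications remain.

*Step 1. If condition 2 fails, then $\mathcal F$ contains every game (3).* Fix $S,b,d$. Put $k=2d$ and $\omega(y,y')=y^{\mathsf T}\Sigma_ky'$. By Lemma 4, $\omega$ is nondegenerate, and there is a linear map $\psi:\mathbb R^d\to\mathbb R^k$ with $\omega(\psi u,\psi u')=\langle Su,u'\rangle$.

Let $\Delta_k$ be the simplex with vertices $e_0=0,e_1,\dots,e_k$, and let $y^0$ be its barycenter. Given $m\ge1$, choose $\beta\in(0,1)$ so that $y^0+\beta\psi u\in\Delta_k$ whenever $\|u\|\le m$. Put $\eta=\beta^2/(2m)$, and take $F\in\mathcal F$ with a $(k,\eta)$-ladder in $A_F$. Write

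$$x(y)=x_0+\sum_{i=1}^ky_i(x_i-x_0),\qquad \tilde F(x,x')=\frac{F(x,x')-\langle a_0,x'-x\rangle}{s}.$$

For $y\in\Delta_k$ and $0\le j\le k$, the definition of $A_F$ and (7) give

$$\tilde F(x_j,x(y))\ge\frac{\langle a_j-a_0,\,x(y)-x_j\rangle}{s}\ge\omega(e_j,y)-2\eta .$$

By (A2), $\tilde F(x(y),x_j)\le\omega(y,e_j)+2\eta$. By convexity, $\tilde F(x(y),x(y'))\le\omega(y,y')+2\eta$ for all $y,y'\in\Delta_k$.

Let $\varphi(u)=x(y^0+\beta\psi u)$. On the ball of radius $m$ define

$$F_m(u,u')=\beta^{-2}\tilde F(\varphi u,\varphi u')-\beta^{-1}\omega(y^0,\psi(u'-u))+\langle b,u'-u\rangle .$$

Then $F_m\in\mathcal F$ by (S1), and

$$F_m(u,u')\le\langle Su+b,u'-u\rangle+1/m .$$

For $\|u\|,\|u'\|\le m/3$, conditions (A1) and (A4) give

$$F_m(u,u')\ge-F_m(u,2u-u')\ge\langle Su+b,u'-u\rangle-1/m .$$

By (S2), the game belongs to $\mathcal F$.

*Step 2. If $\mathcal F$ contains every game (3), then $\rho_n\ge1/(n+2)$.* This is the resisting-oracle argument of [8, 9], which we include for completeness. Let $m\in\{n+1,n+2\}$ be even, and let $d=m+n+1$.

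For orthonormal $e_1,\dots,e_m\in\mathbb R^d$, define an orthogonal map $U$ by $Ue_i=e_{i+1}$ for $i<m$, $Ue_m=-e_1$, and $U=I$ on the orthogonal complement. Since $m$ is even, $I+U$ is invertible, and $S=(I-U)(I+U)^{-1}$ is skew. Put $x^*=m^{-1/2}\sum_ie_i$ and $b=-Sx^*$. The game (3) has the unit vector $x^*$ as a solution, and its resolvent $T$ satisfies

$$y-Ty=\tfrac12(I-U)y-m^{-1/2}e_1 .$$

Start an algorithm at $0$. Denote its queries by $y_1,\dots,y_n$ and its output by $y_{n+1}$. Choose each $e_i$ orthogonal to the earlier $e_j$ and to $y_1,\dots,y_{\min(i,n+1)}$. The answer to $y_j$ then depends only on $e_1,\dots,e_j$, so these choices can be made successively. Since $y_{n+1}\perp e_m$,

$$\langle y_{n+1}-Ty_{n+1},x^*\rangle=m^{-1/2}\langle y_{n+1},e_m\rangle-1/m=-1/m .$$

The residual is therefore at least $1/(n+2)$. $\square$

To treat systems, we show that sums and compositions do not create ladders.

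**Proposition 12.** *(i) If $A_1,\dots,A_m$ are ladder-free monotone operators with convex domains, then $A_1\times\dots\times A_m$ and $A_1+\dots+A_m$ are ladder-free.*

*(ii) If $T_1,\dots,T_m:H\to H$ are firmly nonexpansive and each $I-T_l$ is ladder-free, then $I-T_m\cdots T_1$ is ladder-free.*

*Proof.* (i) Choose $(k,\eta)$ that works for all $A_l$, and put $k'=2mk$. Suppose that the product has a $(k',\eta')$-ladder with $\eta'$ small. By scaling we take $s=1$. The implied constants below depend only on $k$ and $m$.

Let $G^l$ be the matrix in (7) for the $l$th components, so that $\sum_lG^l=\Sigma_{k'}+O(\eta')$. The numbers $G^l_{ii}$ and $G^l_{ii}+G^l_{jj}-G^l_{ij}-G^l_{ji}$ are nonnegative, and their sums over $l$ are $O(\eta')$. Hence $G^l=S^l+O(\eta')$ with $S^l$ skew.

Let $\nu>0$ be the least singular value of $\Sigma_{k'}$. Some $S^l$ has at least $2k$ singular values that are at least $\nu/(2m)$. Otherwise $\Sigma_{k'}$ would lie within $\nu/2+O(\eta')$ of a singular matrix. Fix this $l$, and write $(x_j,a_j)$ for the $l$th components of the ladder.

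By the normal form of a skew matrix and Lemma 4, there are vectors $y^1,\dots,y^k$ of norm $O(1)$ with $(y^i)^{\mathsf T}S^ly^j=\operatorname{sgn}(i-j)$. Let $y^0$ be the barycenter of $\Delta_{k'}$. Choose $\beta>0$, depending only on $k$ and $m$, so that all barycentric coordinates of the points $y^0+\beta y^i$ are at least $1/(2k'+2)$.

Let $\pi_0,\dots,\pi_{k'}$ be the barycentric coordinates of $y^0$ or of one of these points. Put $(\bar x,\bar a)=\sum_j\pi_j(x_j,a_j)$, and pick $a\in A_l\bar x$. By monotonicity,

$$\langle a-\bar a,x_j-\bar x\rangle\le\langle a_j-\bar a,x_j-\bar x\rangle=O(\eta'),$$

because the right side involves only the symmetric part of $G^l$. The left sides have $\pi$-average zero, so each has absolute value $O(\eta')$.

For the $k+1$ points $(\bar x,a)\in A_l$ so obtained, the matrix in (7) is therefore $\beta^2\Sigma_k+O(\eta')$. For small $\eta'$ this is a $(k,\eta)$-ladder, a contradiction. Finally, a ladder in the sum lifts to a ladder in the product along the diagonal.

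(ii) For $x\in H$ put $x^0=x$, $x^l=T_lx^{l-1}$ and $d^l=x^{l-1}-x^l$. Then $x-T_m\cdots T_1x=\sum_ld^l$. Consider a $(k',\eta')$-ladder in this operator, and let $\partial_i$ denote the difference between the values at its $i$th and $0$th points. We have

$$\Big\langle\sum_l\partial_id^l,\partial_jx\Big\rangle=\sum_l\langle\partial_id^l,\partial_jx^{l-1}\rangle+\sum_{l'<l}\langle\partial_id^l,\partial_jd^{l'}\rangle .$$

For $i=j$, firm nonexpansiveness bounds the right side below by $\frac12\sum_l\|\partial_id^l\|^2$. Thus $\sum_l\|\partial_id^l\|^2\le2\eta's$, and the last sum has absolute value at most $2m\eta's$ for all $i,j$. The first sum on the right then gives a $(k',(2m+1)\eta')$-ladder in the product of the operators $I-T_l$. By (i), this is impossible for suitable $k'$ and $\eta'$. $\square$

**Theorem 13.** *Let $F_1,\dots,F_M$ satisfy (A1)–(A4) on $C$, and suppose that each $A_{F_i}$ is ladder-free. Let $f:H\to\mathbb R$ be convex with $\nu$-inverse strongly monotone gradient. Assume that*

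$$\Omega=\operatorname*{argmin}_Cf\ \cap\ \bigcap_{i=1}^MEP(F_i)\neq\emptyset .$$

*For $r>0$ and $0<\lambda\le\nu$, put $W=P_C(I-\lambda\nabla f)T_r^{F_M}\cdots T_r^{F_1}$. Let $D,V,\gamma$ be as in Lemma 2.*

*Then there are $c>0$ and a sequence $\{x_n\}$, with $x_n$ computed by at most $3n$ evaluations of $W$, that converges strongly to the solution $x^*\in\Omega$ of (6) and satisfies*

$$\|x_n-Wx_n\|=o(n^{-1-c}).$$

*Proof.* The averaged mappings $P_C(I-\lambda\nabla f)$ and $T_r^{F_i}$ have common fixed point set $\Omega\neq\emptyset$. So $\Omega$ is the fixed point set of $W$.

All $M+2$ factors of $W$ are firmly nonexpansive. The operators $I-P_C$ and $\lambda\nabla f$ are gradients of convex functions. By Lemma 5, they and the operators $I-T_r^{F_i}$ are ladder-free. By Proposition 12, so is the monotone $2$-Lipschitzian operator $I-W$.

Compute $y_n$ by (5). Let $x_n$ be the output of Theorem 10 started at $y_n$, with $A_1=0$, $B=I-W$ and step size $1/4$. Then

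$$\|x_n-y_n\|\le K\|y_n-x^*\|,\qquad\|x_n-Wx_n\|\le4Kn^{-1-c}\|y_n-x^*\| .$$

Since $y_n\to x^*$ by Lemma 2, both assertions follow. $\square$

For smooth operators the ladder condition can be checked pointwise.

**Theorem 14.** *Let $B$ be continuously Fréchet differentiable near $C$ and monotone on $C$, and let $N_C$ be the normal cone operator. Suppose that for each $x\in C$ there is a subspace $E_x$ of codimension at most $q$ such that $J=B'(x)$ satisfies*

$$|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\tau\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big),\qquad\forall u,v\in E_x. \tag{23}$$

*Then $B+N_C$ has no $(2q+2,\eta)$-ladder, for some $\eta>0$ depending only on $q$ and $\tau$. Conversely, if $C=H$ and $B$ is ladder-free, then this pointwise condition holds for some $q$ and $\tau$.*

*Proof.* *Step 1. Sufficiency.* Put $k=2q+2$. Suppose that a sequence of such operators, with the same $q$ and $\tau$, has $(k,\eta_n)$-ladders with $\eta_n\to0$. For the $n$th ladder, define the linear map $P:\mathbb R^k\to H$ by $Pe_i=x_i-x_0$, and put

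$$B_n(y)=s^{-1}P^*\big(B(x_0+Py)-a_0\big),\qquad y\in\Delta_k .$$

Then $B_n$ inherits (23), and $A_n=B_n+N_{\Delta_k}$ is maximal monotone. Its graph contains $(0,0)$ and the points $(e_i,s^{-1}P^*(a_i-a_0))$. These points converge to $(e_i,Se_i)$, where $S=\Sigma_k^{\mathsf T}$.

The maps $R_n=2(I+A_n)^{-1}-I$ are nonexpansive and fix $0$. A subsequence converges locally uniformly to a nonexpansive map $R$. This map agrees with the orthogonal map $U=2(I+S)^{-1}-I$ at the vertices $w_i$ of the simplex $(I+S)\Delta_k$. For a convex combination $w=\sum_i\pi_iw_i$,

$$\sum_i\pi_i\|Rw-Uw_i\|^2\le\sum_i\pi_i\|Uw-Uw_i\|^2,$$

which forces $Rw=Uw$. So $R=U$ on the whole simplex.

Take a closed ball $Q$ in its interior. For large $n$, $(I+A_n)^{-1}$ maps $Q$ into the interior of $\Delta_k$. Hence $R_n$ is $C^1$ near $Q$, with $R_n'=2(I+B_n')^{-1}-I$ at corresponding points. In the Frobenius norm, $\|R_n'\|^2\le k=\|U\|^2$. By the divergence theorem, $\int_QR_n'\to\int_QU$. Thus

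$$\int_Q\|R_n'-U\|^2\le2\int_Q\big(k-\langle R_n',U\rangle\big)\longrightarrow0 .$$

It follows that $B_n'(y_n)\to S$ for some points $y_n\in\Delta_k$. Passing to the limit in (23), we find a subspace of dimension $k-q>k/2$ on which $\langle Su,v\rangle$ vanishes identically. This contradicts the invertibility of $S$.

*Step 2. Necessity.* Let $B$ have no $(k,\eta)$-ladder, and suppose that the condition fails at some $x$ for $q=2k$ and a large $\tau$. Put $\omega(u,v)=\frac12(\langle Ju,v\rangle-\langle Jv,u\rangle)$.

Choose pairs $u_i,v_i$ for $i=1,\dots,k$, each violating (23) within the $\omega$-orthogonal complement of the previous pairs. Normalize them so that $\omega(u_i,v_i)=1$. They form a symplectic system with $\langle Ju_i,u_i\rangle+\langle Jv_i,v_i\rangle<2/\tau$.

The symmetric part of $J$ is positive semidefinite. So Lemma 4 and the Cauchy–Schwarz inequality give vectors $y_i$ with

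$$\langle Jy_i,y_j\rangle=\operatorname{sgn}(i-j)+O(k^2/\tau).$$

If $\tau$ is large in terms of $k$ and $\eta$, the points $x,x+ty_1,\dots,x+ty_k$ yield a $(k,\eta)$-ladder for small $t>0$, a contradiction. $\square$

**Remark 15.** The bound on $\|a\|$ in (22) can be attained without knowing $(k,\eta)$. Enumerate the admissible triples $(N,\kappa,\varepsilon)$ with $\kappa,\varepsilon$ rational, and give the $j$th triple a budget of $\lfloor(n-1)/2^j\rfloor$ calls. Use one further call for the initial solver. Discard any run in which some instance of (11) fails all its tests, and return the output with the smallest $\|a\|$. This single algorithm has the same exponent $c(k,\eta)$, with a larger constant $K(k,\eta)$.

**Remark 16.** The proof of Proposition 9 gives no numerical value for $c$. We do not claim that the resulting exponent is optimal for any particular class, or that the method is efficient at moderate accuracy.

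## 4. Example

We close with a family of problems that need not have a potential or be $3$-cyclically monotone.

**Example 17.** Let $g,\phi_i,\psi_i$ be $C^2$ functions near $C$, and suppose that

$$B=\nabla g+\sum_{i=1}^q\phi_i\nabla\psi_i$$

is monotone on $C$. The form $\langle B'(x)u,v\rangle$ is symmetric on the orthogonal complement of $\nabla\psi_1(x),\dots,\nabla\psi_q(x)$. So (23) holds with $\tau=0$. The exceptional directions may vary with $x$, and the rotation in them is unrestricted. The plane rotation $B(x)=(x_2,-x_1)$ is an instance with $q=1$.

For $F(x,y)=\langle Bx,y-x\rangle$ we have $A_F=B+N_C$. If $EP(F)\neq\emptyset$, Theorems 10 and 14 give, after $n$ resolvent evaluations, a point $x$ with

$$\|x-T_1^Fx\|\le K(q)\,n^{-1-c(q)}\operatorname{dist}(x_0,EP(F)).$$

The constants depend only on $q$, and the algorithm is not given $g$, $\phi_i$ or $\psi_i$.

In particular, consider a Nash–Cournot model with $d$ firms, $C^2$ costs $c_i$ and a $C^2$ inverse demand function $P$. Its operator is

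$$B_i(x)=c_i'(x_i)-P(\sigma)-x_iP'(\sigma),\qquad\sigma=x_1+\dots+x_d .$$

The Jacobian defines a symmetric form on the hyperplane $u_1+\dots+u_d=0$, so (23) holds with $q=1$ and $\tau=0$. Hence every monotone model of this kind that has an equilibrium is solved at the rate $n^{-1-c}$, with the same $c>0$ and the same constant for any number of firms.
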